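\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mD}{\mathsf{D}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\mP}{\mathsf{P}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathbb{P}}
\newcommand{\Cc}{C_{\rm cont}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\supp}{supp}

\title{Preconditioning FEM discretisations of the high-frequency Helmholtz and Maxwell equations by matching the wave speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

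\begin{document}
\maketitle

\begin{abstract}
Consider two Helmholtz, or two Maxwell, problems with wavenumber $k$ and coefficients $(\mu_\ell,\epsilon_\ell)$, $\ell=1,2$. Both are discretised by fixed-degree Lagrange or first-family N\'ed\'elec elements on a shape-regular mesh with $kh\le1$, and the first has discrete inf-sup constant at least $1/\rho$. Spence proved that one Galerkin matrix is a good preconditioner for the other if both coefficients differ by at most a small multiple of $1/\rho$; his Euclidean-norm bound also requires $\mu_1=\mu_2$.

We show that much less is needed when $\mu^{-1}$ and $\epsilon$ are multiplied by a common function $\lambda$, equal to one on any impedance or Dirichlet-to-Neumann boundary. This operation preserves the wave speed. For Lipschitz $\lambda$ and merely bounded coefficients, its cost is $\|\lambda-1\|_\infty+C\rho k^{-1}\|\nabla\lambda\|_\infty$ instead of $C\rho\|\lambda-1\|_\infty$, and the Euclidean-norm bound persists. Suppose further that $\rho\lesssim k$, $k$ is large, $kh$ is small, and $\lambda\in W^{2,\infty}$ is positive and varies only in an interior region where the medium is Lipschitz (and, for Maxwell, isotropic with real $\epsilon_1$). Then $\lambda$ need not be close to one: weighted GMRES converges in a number of iterations independent of $k$ and $h$. For fixed smooth isotropic media, equality of the wave speeds is also necessary for the preconditioned matrix to stay bounded.

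Finally, we address a conjecture of Graham, Pembery, and Spence on unweighted GMRES for the Helmholtz equation. On quasi-uniform meshes it holds for interior perturbations of a Lipschitz medium that vary no faster than the wavelength. For worst-case right-hand sides it fails without this last restriction.
\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

Factorising a Galerkin matrix of either of the operators
\[
-k^{-2}\nabla\cdot(\mu_\ell^{-1}\nabla)-\epsilon_\ell
\qquad\text{and}\qquad
k^{-2}\curl(\mu_\ell^{-1}\curl)-\epsilon_\ell
\]
is expensive when $k$ is large. In applications such as uncertainty quantification, one would therefore like a single factorisation to serve many media. Let $\mA_1$ and $\mA_2$ be the matrices for two media, and let the discrete inf-sup constant of the first problem be at least $1/\rho$. For nontrapping problems on sufficiently fine meshes one can take $\rho\sim k$.

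\paragraph{Preconditioning with nearby coefficients.}
Building on the Helmholtz results of \cite{GaGrSp,GrPeSp}, Spence \cite[Theorem 4.2]{Sp} proved for both equations that
\begin{equation}\label{eq:old}
\|\mI-\mA_2^{-1}\mA_1\|_{\mD}\le 2\rho\big(\|\mu_1^{-1}-\mu_2^{-1}\|_\infty+\|\epsilon_1-\epsilon_2\|_\infty\big)
\end{equation}
whenever the right-hand side is at most one. Here $\|\cdot\|_\mD$ corresponds to the $k$-weighted $H^1$ or $H(\curl)$ norm. Thus, even without trapping, \eqref{eq:old} needs each of the two coefficients to change by only $O(k^{-1})$.

\paragraph{Weighted versus standard GMRES.}
GMRES is normally run in the Euclidean inner product. The Euclidean version of \eqref{eq:old} in \cite{Sp} assumes that $\mu_1=\mu_2$. For $\mu_1\ne\mu_2$, \cite[Theorem 2.3]{GrPeSp} requires $h^{-1}\|\mu_1^{-1}-\mu_2^{-1}\|_\infty$ to be small, and it is conjectured there (after Lemma 2.4) that $h^{-1}$ can be replaced by $k$. The general device for passing from weighted to standard GMRES \cite[Corollary 5.8]{GoGrSp}, used recently in \cite{GST}, costs $O(\log(1/kh))$ extra iterations.

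\paragraph{Contribution of this paper.}
For scalar coefficients, the wave speed is $(\epsilon\mu)^{-1/2}$ and the wave impedance is $(\mu/\epsilon)^{1/2}$. Multiplying $\mu^{-1}$ and $\epsilon$ by the same function $\lambda$ changes the impedance but not the speed. Under the assumptions summarised in \S\ref{sec:informal}, we
\begin{itemize}
\item strengthen \eqref{eq:old} so that the factor $\rho$ multiplies the coefficient differences only modulo such changes,
\item prove $k$-independent GMRES convergence for smooth $\lambda$ of arbitrary fixed contrast, and
\item prove Euclidean bounds with $\mu_1\neq\mu_2$, and show by a counterexample that the conjecture in \cite{GrPeSp} needs a regularity hypothesis.
\end{itemize}

\subsection{Informal statement of the main results}\label{sec:informal}

\paragraph{Set-up.}
The domain is Lipschitz and the coefficients are bounded. The elements are Lagrange or first-family N\'ed\'elec elements of fixed degree $p$, on a shape-regular mesh with $kh\le1$. Let $\lambda$ be a Lipschitz function that equals one on any impedance or Dirichlet-to-Neumann boundary, and let
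\begin{equation}\label{eq:R}
R_\mu:=\mu_2^{-1}-\lambda\mu_1^{-1},\qquad
R_\epsilon:=\epsilon_2-\lambda\epsilon_1,\qquad
\delta:=\|R_\mu\|_\infty+\|R_\epsilon\|_\infty .
\end{equation}
The function $\lambda$ is used only in the analysis; the preconditioner is still $\mA_2^{-1}$. For scalar coefficients the natural choice, when admissible, is $\lambda=\mu_1/\mu_2$. Then $R_\mu=0$ and $R_\epsilon=(\epsilon_2\mu_2-\epsilon_1\mu_1)/\mu_2$, so that $\delta$ measures the change in wave speed.

\paragraph{The improved bound (Theorem \ref{thm:main}).}
If
\begin{equation}\label{eq:theta}
\theta:=\rho\,\delta+\|\lambda-1\|_\infty+C_*\,\rho k^{-1}\|\nabla\lambda\|_\infty
\end{equation}
is at most $1/2$, where $C_*$ is independent of $k$ and $h$, then
\[
\|\mI-\mA_2^{-1}\mA_1\|_\mD\le2\theta .
\]
If $R_\mu=0$, the same bound holds in the Euclidean norm, with the same mass-matrix factor as in \cite{Sp}.

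\paragraph{Large changes of impedance (Theorem \ref{thm:large}).}
Let $\lambda\in W^{2,\infty}$ be fixed, with $0<\lambda_-\le\lambda\le\lambda_+$ and $1\in[\lambda_-,\lambda_+]$. Suppose that $\nabla\lambda$ is supported in an interior region where the elements are affine and the first medium is Lipschitz (and, for Maxwell, isotropic with real $\epsilon_1$). If $\rho\lesssim k$, and $k\delta$, $kh$, and $k^{-1}$ are small enough, then weighted GMRES converges uniformly in $k$ and $h$ at any prescribed rate
\begin{equation}\label{eq:rate}
\gamma>\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}} .
\end{equation}

\paragraph{Converse results (Theorems \ref{thm:iff} and \ref{thm:sharp}).}
Let $\rho\lesssim k$ and $kh\to0$. For two fixed smooth isotropic media that differ in an interior region, $\|\mA_2^{-1}\mA_1\|_\mD$ stays bounded as $k\to\infty$ if and only if the wave speeds coincide. Helmholtz examples show that the gradient term in \eqref{eq:theta} is needed in both norms.

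\subsection{Discussion}

\subsubsection{Comparison with \cite{Sp}}
The choice $\lambda\equiv1$ in Theorem \ref{thm:main} gives both bounds of \cite[Theorem 4.2]{Sp}, with the same constants. To see the gain, let $\delta=0$ and $\lambda=1+\sigma\phi$, with $\phi$ a fixed smooth real function.
\begin{itemize}
\item The bound \eqref{eq:old} needs $\sigma\lesssim1/\rho$.
\item Theorem \ref{thm:main} needs $\sigma\lesssim\min\{1,k/\rho\}$.
\item Theorem \ref{thm:large}, under its local regularity assumption, needs $\sigma\lesssim\min\{k^2,h^{-1}\}/\rho$, for $\sigma$ in any fixed compact range on which $\lambda$ stays uniformly positive. If $\rho\sigma\gg k$, its iteration bound grows by $O(\log(\rho\sigma/k))$.
\end{itemize}
In the nontrapping case the admissible size thus rises from $O(k^{-1})$ to an arbitrary constant. For example, in the setting of Theorem \ref{thm:iff}, a medium $(\mu_1,\epsilon_1)$ with $\mu_1-1$ smooth and compactly supported is preconditioned, uniformly in $k$, by the constant-density (or non-magnetic) medium $(1,\epsilon_1\mu_1)$.

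\subsubsection{The conjecture in \cite{GrPeSp}}
Consider the Helmholtz equation with $\rho\lesssim k$ on quasi-uniform meshes. Let $\mu_1^{-1}-\mu_2^{-1}$ be supported in an interior region where $\mu_1^{-1}$ is Lipschitz and the elements are affine. By Theorem \ref{thm:main}(iii), standard GMRES needs a $k$-independent number of iterations if
\[
k\|\mu_1^{-1}-\mu_2^{-1}\|_\infty+k\|\epsilon_1-\epsilon_2\|_\infty+\|\nabla(\mu_1^{-1}-\mu_2^{-1})\|_\infty
\]
is small. The conjecture is that the third term can be omitted. That term is bounded by a multiple of the first if the perturbation varies no faster than the wavelength, so the conjecture holds in this case.

In Theorem \ref{thm:sharp}(ii), the first two terms are as small as we like and the third tends to infinity as slowly as we like. Nevertheless, for suitable data, the relative error after any given number of standard GMRES steps tends to one. Hence the conjecture, read as a statement about all right-hand sides, is false in general.

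\subsubsection{The ideas in the proofs and their origins}
The proof of Theorem \ref{thm:main} shows that $\mA_1^{-1}\mA_2$ acts as multiplication by $\lambda$, up to a commutator of size $\rho/k$. At the discrete level this uses superapproximation \cite{NiSc,Ber}, a tool that has also been used in Helmholtz domain decomposition \cite{GSZ}. For coercive diffusion problems, the link between the preconditioned spectrum and the range of the coefficient ratio is known from \cite{NTH,GMNS}.

When $\lambda$ is far from one, the commutator is not small. We then apply the Liouville substitution $u\mapsto(\lambda-z)^{1/2}u$ to the whole pencil $\mA_2-z\mA_1$. With $z=0$, this substitution is classical in acoustics \cite{Berg} and was used to precondition coercive problems in \cite{CoGo}. For Maxwell we combine it with a local form of the usual discrete-compactness argument \cite{Hi,Mo}. The passage from resolvent bounds to GMRES bounds is standard \cite{TrEm}, and the reduction of right to left preconditioning follows \cite{GaGrSp,Sp}.

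\subsubsection{What is not proved}
As in \cite{Sp}, the discrete inf-sup bound is a hypothesis; see \cite[\S4.3]{Sp}, which uses \cite{GS,CGS}, for conditions that imply it. We do not improve the $k$-dependence for changes of wave speed, such as added absorption; the order $k^{-1}$ is sharp for these in general \cite[Lemma 2.7]{GrPeSp}. Theorem \ref{thm:large} does not cover discontinuous $\lambda$. For Maxwell, the Euclidean bounds need $R_\mu=0$.

\paragraph{Plan of the paper.}
The assumptions are in \S\ref{sec:class}, and \S\ref{sec:recap} collects the interpolation estimates that we use. The results are stated in \S\ref{sec:results} and proved in \S\ref{sec:proofs}.

\section{The Helmholtz and Maxwell problems and their discretisations}\label{sec:class}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\|\cdot\|_K$ for the $L^2(K)$ norm, and $\|\cdot\|_\infty$ for the $L^\infty$ norm. All sets and constants in the three assumptions below are independent of $k\ge1$ and $h$. So are the constants hidden in $\lesssim$.

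\begin{assumption}[The boundary-value problems]\label{ass:pde}
The domain $\Omega\subset\R^d$ is bounded and Lipschitz, $\Gamma_b\subset\partial\Omega$ is possibly empty, and one of the following holds.

(Helmholtz) $d\in\{2,3\}$, $\cD=k^{-1}\nabla$, $\cH$ consists of the $H^1(\Omega)$ functions vanishing on a given (possibly empty) part of $\partial\Omega$, and $\|v\|_\cH^2=\|\cD v\|^2+\|v\|^2$.

(Maxwell) $d=3$, $\cD=k^{-1}\curl$, $\cH$ consists of the $H(\curl;\Omega)$ fields whose tangential trace $v_T$ is in $L^2(\Gamma_b)$ and vanishes on $\partial\Omega\setminus\Gamma_b$, and $\|v\|_\cH^2=\|\cD v\|^2+\|v\|^2+k^{-1}\|v_T\|^2_{L^2(\Gamma_b)}$.

In both cases
\[
a_\ell(u,v)=(\mu_\ell^{-1}\cD u,\cD v)+b(u,v)-(\epsilon_\ell u,v),\qquad\ell=1,2,
\]
where $b(u,v)$ depends only on the (tangential) traces of $u$ and $v$ on $\Gamma_b$. The coefficients are bounded, complex, and matrix valued, except that $\epsilon_\ell$ is scalar for Helmholtz. The numbers $\|\mu_1^{-1}\|_\infty$ and $\|\epsilon_1\|_\infty$, and the continuity constant $\Cc$ of $a_1$, are bounded independently of $k$.
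\end{assumption}

This covers the perfectly-matched-layer, impedance, and Dirichlet-to-Neumann problems of \cite[\S2]{Sp}; in the first case $b=0$ and $\Gamma_b=\emptyset$. The product rule reads
\begin{equation}\label{eq:product}
\cD(\psi u)=\psi\cD u+k^{-1}\nabla\psi\diamond u,
\end{equation}
where $\nabla\psi\diamond u$ means $u\nabla\psi$ for Helmholtz and $\nabla\psi\times u$ for Maxwell.

\begin{assumption}[The finite-element spaces]\label{ass:fem}
The domain $\Omega$ has a conforming mesh of possibly curved simplices $K=F_K(\widehat K)$. The $F_K$ are $C^1$ diffeomorphisms, compatible across faces, with $\|DF_K\|_\infty\lesssim h_K$ and $\|DF_K^{-1}\|_\infty\lesssim h_K^{-1}$. The parts of $\partial\Omega$ in Assumption \ref{ass:pde} are unions of faces, and $h:=\max_K h_K\le k^{-1}$. The space $\cH_h\subset\cH$ is the Lagrange space of degree $p$ (Helmholtz) or the first-family N\'ed\'elec space of order $p$ (Maxwell), with $p\ge1$ fixed.
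\end{assumption}

With our indexing, the local N\'ed\'elec space on an affine element lies between $\Pol_{p-1}^3$ and $\Pol_p^3$, and its curl-free subspace is $\nabla\Pol_p$.

The last assumption is used only where stated.

\begin{assumption}[Local regularity]\label{ass:loc}
There are an open set $\omega\Subset\Omega$ and a compact set $\omega_0\subset\omega$ with the following properties. The elements meeting $\omega$ are affine. On $\omega$, $\mu_1^{-1}$ is symmetric, is in $W^{1,\infty}$, and has uniformly positive-definite real part. For Maxwell, in addition, $\mu_1$ and $\epsilon_1$ are scalar on $\omega$, and $\epsilon_1\in W^{1,\infty}(\omega)$ is real and uniformly positive there.
\end{assumption}

Under Assumption \ref{ass:loc}, we fix $\chi,\chi'\in C_c^\infty(\omega;[0,1])$ with $\chi=1$ near $\omega_0$ and $\chi'=1$ near $\supp\chi$.

\section{Recap of interpolation and superapproximation}\label{sec:recap}

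Let $I_h$ be the canonical interpolant. We use the following standard facts; see, e.g., \cite{ErGu}, \cite[Chapter 5]{Mo}.
\begin{itemize}
\item On the reference element, the interpolant is bounded on continuous functions.
\item The (tangential) trace of $I_hy$ on a face depends only on that of $y$.
\item For N\'ed\'elec elements on an affine $K$, $\curl I_hy=\curl y$ if $y$ is smooth and $\curl y\in\Pol_{p-1}^3$.
\item Let $y$ be smooth and supported in affine elements away from $\partial\Omega$. If $k\le\kappa\lesssim h^{-1}$ and $\|\partial^\alpha y\|\lesssim\kappa^{|\alpha|}$ for $|\alpha|\le p+1$, then
\begin{equation}\label{eq:interp}
\|y-I_hy\|\lesssim(\kappa h)^p,\qquad\|y-I_hy\|_\cH\lesssim(\kappa/k)(\kappa h)^p .
\end{equation}
\end{itemize}
Furthermore, by scaling and equivalence of norms in finite dimensions, on an affine $K$ every $u\in\cH_h$ splits within the local space as
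\begin{equation}\label{eq:split}
u=u_0+u_+,\qquad\cD u_0=0,\qquad\|u_+\|_K+h_K\|\nabla u_+\|_K\lesssim kh_K\|\cD u\|_K .
\end{equation}

The next lemma is a version of the superapproximation property of \cite{NiSc,Ber}. We prove it because we need the $L^2$ norm on the right of \eqref{eq:super1} and the factor $h$ in \eqref{eq:super2}.

\begin{lemma}[Multiplying finite-element functions]\label{lem:super}
Let Assumptions \ref{ass:pde} and \ref{ass:fem} hold. If $\psi\in W^{1,\infty}(\Omega)$ is constant on $\Gamma_b$ and $u\in\cH_h$, then $I_h(\psi u)\in\cH_h$ and
\begin{equation}\label{eq:super1}
\|(I-I_h)(\psi u)\|_\cH\le C_Ik^{-1}\|\nabla\psi\|_\infty\|u\| .
\end{equation}
If also $\nabla\psi\in W^{1,\infty}(\Omega)$ vanishes on every non-affine element, then
\begin{equation}\label{eq:super2}
\|(I-I_h)(\psi u)\|_\cH\lesssim h\|\nabla\psi\|_{W^{1,\infty}}\|u\|_\cH .
\end{equation}
For $\psi\in C_c^\infty(\Omega)$, it suffices that $u$ is a conforming finite-element function on the elements meeting $\supp\psi$, with its norms taken over these elements.
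\end{lemma}

\begin{proof}
By the trace property of $I_h$, $I_h(\psi u)\in\cH_h$ and the error has zero (tangential) trace on $\Gamma_b$. So the boundary term in the Maxwell norm does not contribute.

On an element $K$, subtracting a constant from $\psi$ does not change the error, so we may assume that $\psi$ vanishes at a point of $K$. The pull-backs then satisfy
\[
\|\widehat\psi\widehat u\|_{W^{1,\infty}(\widehat K)}\lesssim h_K\|\nabla\psi\|_{L^\infty(K)}\|\widehat u\|_{\widehat K},
\]
and the same bound holds for the interpolant of $\widehat\psi\widehat u$. Mapping back, we obtain
\begin{equation}\label{eq:element}
\|(I-I_h)(\psi u)\|_K+kh_K\|\cD(I-I_h)(\psi u)\|_K\lesssim h_K\|\nabla\psi\|_{L^\infty(K)}\|u\|_K .
\end{equation}
Since $h_K\le k^{-1}$, this gives \eqref{eq:super1}. It also gives the $L^2$ part of \eqref{eq:super2}.

For the remaining part of \eqref{eq:super2}, let $K$ be affine. Write $\psi=\psi_1+\psi_2$ on $K$, with $\psi_1$ an affine Taylor polynomial, and split $u$ by \eqref{eq:split}. We have $\cD(I-I_h)(\psi_1u_0)=0$. Indeed, for Helmholtz $\psi_1u_0$ is affine, and for Maxwell $\curl(\psi_1u_0)=\nabla\psi_1\times u_0\in\Pol_{p-1}^3$. Applying \eqref{eq:element} to $\psi_1u_+$ and $\psi_2u$ gives
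\[
\|\cD(I-I_h)(\psi u)\|_K\lesssim h_K\|\nabla\psi\|_\infty\|\cD u\|_K+k^{-1}h_K\|\nabla^2\psi\|_\infty\|u\|_K ,
\]
and \eqref{eq:super2} follows. The last claim holds because the argument is elementwise.
\end{proof}

\section{Statement of the main results}\label{sec:results}

\subsection{Matrix notation}
Fix a basis of $\cH_h$. Let $\mA_\ell$ be the matrix of $a_\ell$ and let $\mD$ be the Gram matrix of $(\cdot,\cdot)_\cH$. Let $m_\pm$ satisfy $m_-\|\mathbf v\|_2\le\|v\|\le m_+\|\mathbf v\|_2$ whenever $\mathbf v$ is the coefficient vector of $v\in\cH_h$. For standard bases on quasi-uniform meshes, $m_+/m_-$ is bounded. Throughout, $\rho<\infty$ satisfies
\begin{equation}\label{eq:infsup}
\inf_{u\in\cH_h\setminus\{0\}}\ \sup_{v\in\cH_h\setminus\{0\}}\frac{|a_1(u,v)|}{\|u\|_\cH\|v\|_\cH}\ge\frac1\rho ;
\end{equation}
in the notation of \cite{Sp}, $\rho=C_1\|\mathcal A_1^{-1}\|_{\cH^*\to\cH}$. Note that $\rho\,\Cc\ge1$.

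A \emph{preconditioned matrix} $\mP$ is any one of
\[
\mA_2^{-1}\mA_1,\qquad\mA_1^{-1}\mA_2,\qquad\mA_1\mA_2^{-1},\qquad\mA_2\mA_1^{-1}.
\]
The \emph{weighted norm} $\|\cdot\|_{\rm w}$ is $\|\cdot\|_\mD$ for the first two and $\|\cdot\|_{\mD^{-1}}$ for the last two.

\subsection{The main result: bounds modulo changes of impedance}

\begin{theorem}[Bounds on $\mI-\mP$]\label{thm:main}
Let Assumptions \ref{ass:pde} and \ref{ass:fem} and the bound \eqref{eq:infsup} hold. Let $\lambda\in W^{1,\infty}(\Omega;\mathbb C)$ equal one on $\Gamma_b$. Define $R_\mu$, $R_\epsilon$, $\delta$, and $\theta$ by \eqref{eq:R} and \eqref{eq:theta}, with
\[
C_*:=\|\mu_1^{-1}\|_\infty+\Cc(1+2C_I).
\]
If $\theta\le1/2$, then $\mA_2$ is invertible and each preconditioned matrix $\mP$ satisfies the following.

(i) $\|\mI-\mP\|_{\rm w}\le2\theta$.

(ii) If $R_\mu=0$, then $\|\mI-\mP\|_2\le2(m_+/m_-)\theta$.

(iii) In the Helmholtz case, let Assumption \ref{ass:loc} hold and let the mesh be quasi-uniform. There exist $C,k_0>0$ such that, if $k\ge k_0$, $R_\mu\in W^{1,\infty}(\Omega)$ is supported in $\omega_0$, and
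\[
\theta':=\theta+C\rho\big(\|R_\mu\|_\infty+k^{-1}\|\nabla R_\mu\|_\infty\big)\le1/2,
\]
then $\|\mI-\mP\|_2\le2(m_+/m_-)\theta'$.
\end{theorem}

Parts (i) and (ii) use no elliptic regularity and no quasi-uniformity, and $\rho$ can be arbitrarily large. The only property of $\cH_h$ that they use is \eqref{eq:super1}, whose proof applies equally to N\'ed\'elec elements of the second family.

\subsection{Changes of impedance that are not small}

\begin{theorem}[GMRES convergence for arbitrary contrast]\label{thm:large}
Let Assumptions \ref{ass:pde}--\ref{ass:loc} and the bound \eqref{eq:infsup} hold. Fix $L_0>0$, fix $0<\lambda_-<\lambda_+$ with $1\in[\lambda_-,\lambda_+]$, and fix $\gamma<1$ satisfying \eqref{eq:rate}. Then there exist $c,C,k_0>0$ with the following property.

Let $\lambda\in W^{2,\infty}(\Omega)$ take values in $[\lambda_-,\lambda_+]$ and equal one on $\Gamma_b$. Suppose that $\supp\nabla\lambda\subset\omega_0$ and $L:=\|\nabla\lambda\|_{W^{1,\infty}}\le L_0$. If $k\ge k_0$ and
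\begin{equation}\label{eq:small}
\rho\big(\delta+(h+k^{-2})L\big)\le c,
\end{equation}
then $\mA_2$ is invertible and, for each preconditioned matrix $\mP$ and all $n\ge0$,
\begin{equation}\label{eq:gmres}
\|\mP\|_{\rm w}\le C\Big(1+\frac{\rho L}k\Big),\qquad
\min_{q\in\Pol_n,\ q(0)=1}\|q(\mP)\|_{\rm w}\le C\Big(1+\frac{\rho L}k\Big)\gamma^n .
\end{equation}
If $R_\mu=0$, both bounds also hold in the Euclidean norm, with the additional factor $m_+/m_-$.
\end{theorem}

The minimum in \eqref{eq:gmres} bounds the relative GMRES residual after $n$ steps, for every right-hand side. If $\rho\lesssim k$, the prefactor is bounded, and \eqref{eq:small} holds once $k\delta$, $kh$, and $k^{-1}$ are small.

\subsection{Sharpness}

In the next two theorems, $k\to\infty$ along a sequence on which Assumptions \ref{ass:pde}--\ref{ass:loc} hold and \eqref{eq:infsup} holds with $\rho\le C_0k$.

\begin{theorem}[Fixed media: the wave speeds must match]\label{thm:iff}
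Let $kh\to0$ and let the two media agree outside $\omega_0$. Suppose that, on $\omega$, all four coefficients are $k$-independent, uniformly positive, scalar functions in $W^{2,\infty}(\omega)$.

(i) If $\epsilon_1\mu_1=\epsilon_2\mu_2$ on $\omega$, then, for large $k$, $\mA_2$ is invertible, $\|\mA_2^{-1}\mA_1\|_\mD$ and $\|\mA_1^{-1}\mA_2\|_\mD$ are bounded, and weighted GMRES reaches any fixed tolerance in a bounded number of iterations.

(ii) Otherwise, both norms tend to infinity (the first being read as $\infty$ if $\mA_2$ is singular).
\end{theorem}

\begin{theorem}[The gradient term is needed]\label{thm:sharp}
Consider the Helmholtz case with $\mu_1=\epsilon_1=1$ on $\omega$. Suppose that $\omega_0$ contains a ball and that $k(kh)^p\to0$.

(i) Let $0<\sigma<1$, $\lambda=1+\sigma\chi\cos(2kx_1)$, and $(\mu_2^{-1},\epsilon_2)=\lambda(\mu_1^{-1},\epsilon_1)$. Then $\delta=0$, but, for large $k$,
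\[
\|\mI-\mA_1^{-1}\mA_2\|_\mD\gtrsim k\sigma\gtrsim\rho k^{-1}\|\nabla\lambda\|_\infty .
\]

(ii) Suppose also that $m_+/m_-\le C_0$. Fix $0<\sigma\le1/(6C_0)$, let $\Lambda=\Lambda(k)$ satisfy $\Lambda/k\to\infty$ and $\Lambda h\to0$, and let
\[
\mu_2^{-1}=\mu_1^{-1}+\sigma k^{-1}\chi\big(1+\cos(\Lambda x_1)\big)I,\qquad\epsilon_2=\epsilon_1 .
\]
For every $n\ge1$ there are right-hand sides $\mathbf f=\mathbf f(k)$ with the following property. Apply Euclidean GMRES to $\mA_1^{-1}\mA_2\mathbf x=\mA_1^{-1}\mathbf f$ with zero initial guess. Then the $n$th iterate $\mathbf x^n$ and its residual $\mathbf r^n$ satisfy
\[
\lim_{k\to\infty}\frac{\|\mathbf x-\mathbf x^n\|_2}{\|\mathbf x\|_2}=1,\qquad
\liminf_{k\to\infty}\frac{\|\mathbf r^n\|_2}{\|\mathbf r^0\|_2}\ge\frac1{C_0}.
\]
\end{theorem}

\begin{remark}[Scope of the counterexample]\label{rem:scope}
In Part (ii), $k\|\mu_1^{-1}-\mu_2^{-1}\|_\infty\le2\sigma$ and $\|\nabla(\mu_1^{-1}-\mu_2^{-1})\|_\infty\sim\sigma\Lambda/k$. For small $\sigma$, the second problem inherits the continuous and discrete stability bounds of the first \cite[\S5.2]{Sp}.

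Beyond $kh\to0$, the condition $k(kh)^p\to0$ enters the proof of Part (ii) only through \eqref{eq:galerkinY}. For sufficiently smooth nontrapping problems with $k(kh)^{2p}$ small, the Galerkin error is at most $C(1+k(kh)^p)$ times the best-approximation error \cite[Theorem 1.5]{GS}. For these problems \eqref{eq:galerkinY}, and hence Part (ii), holds as soon as $k(kh)^{2p}\to0$.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Two preliminary reductions}\label{sec:prelim}

Define $T_\ell:\cH_h\to\cH_h$ by $(T_\ell u,v)_\cH=a_\ell(u,v)$, and let $B:=T_1^{-1}T_2$. By \eqref{eq:infsup}, $T_1^{-1}$ and its adjoint have norm at most $\rho$. The matrix of $B$ is $\mA_1^{-1}\mA_2$. For any operator on $\cH_h$, the $\mD$-norm of its matrix equals its $\cH$ operator norm. The Euclidean norm of its matrix is at most $m_+/m_-$ times its $L^2$ operator norm.

With $\dagger$ the conjugate transpose, $\|\mathsf C\|_{\mD^{-1}}=\|\mathsf C^\dagger\|_\mD$ and $\|\mathsf C\|_2=\|\mathsf C^\dagger\|_2$. Also, $q(\mA_j\mA_i^{-1})^\dagger=q((\mA_i^\dagger)^{-1}\mA_j^\dagger)$ for real polynomials $q$. The matrix $\mA_\ell^\dagger$ belongs to the form $\overline{a_\ell(v,u)}$, and these adjoint forms satisfy our hypotheses with $\overline\lambda$ in place of $\lambda$. Since we use only real polynomials, it is enough to prove Theorems \ref{thm:main} and \ref{thm:large} for $B$ and $B^{-1}$.

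Next, for $w\in W^{1,\infty}(\Omega)$ with $w=1$ on $\Gamma_b$, let
\begin{align*}
a^w(u,v)&:=(w\mu_1^{-1}\cD u,\cD v)+b(u,v)-(w\epsilon_1u,v),\\
a_R(u,v)&:=(R_\mu\cD u,\cD v)-(R_\epsilon u,v).
\end{align*}
Then $a_2=a^\lambda+a_R$. Since $b(wu,v)=b(u,v)$, \eqref{eq:product} gives
\begin{equation}\label{eq:commute}
a^w(u,v)=a_1(wu,v)-k^{-1}\big(\mu_1^{-1}(\nabla w\diamond u),\cD v\big)\qquad\text{for }u,v\in\cH .
\end{equation}
The last term carries a factor $k^{-1}$ and contains no derivative of $u$. These two features give, respectively, Parts (i) and (ii) of Theorem \ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:main}}

Define $B_\mu:\cH_h\to\cH_h$ by $a_1(B_\mu u,v)=(R_\mu\cD u,\cD v)$ for $v\in\cH_h$. The following lemma is needed only for Part (iii).

\begin{lemma}[$L^2$ bound on $B_\mu$]\label{lem:Bmu}
In the setting of Theorem \ref{thm:main}(iii), for $k_0$ large enough and $u\in\cH_h$,
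\[
\|B_\mu u\|\lesssim\rho\big(\|R_\mu\|_\infty+k^{-1}\|\nabla R_\mu\|_\infty\big)\|u\| .
\]
\end{lemma}

\begin{proof}
Since $h\le k^{-1}$, we can choose $k_0$ so that $\chi'=1$ on every element meeting $\supp\chi$. Given $g\in L^2(\Omega)$ with $\|g\|=1$, let $v\in\cH_h$ solve $a_1(z,v)=(z,g)$ for all $z\in\cH_h$. Then $\|v\|_\cH\le\rho$ and
\begin{equation}\label{eq:dual}
(B_\mu u,g)=(R_\mu\cD u,\cD(\chi v)).
\end{equation}
We now approximate $\chi v$ by an $H^2$ function. On $H^1(\R^d)$, normed by $(\|\cD z\|^2+\|z\|^2)^{1/2}$, define the coercive form
\[
a^+(z,y):=\big((\chi'\mu_1^{-1}+(1-\chi')I)\cD z,\cD y\big)+(z,y).
\]
Let $W\subset H^1(\R^d)$ consist of the functions that lie in $\Pol_p$ on each element meeting $\supp\chi$. For $z\in W$, \eqref{eq:product} gives
\begin{align*}
a^+(z,\chi v)={}&(I_h(\chi z),g)+a_1\big((I-I_h)(\chi z),v\big)+\big((1+\epsilon_1)\chi z,v\big)\\
&-k^{-1}(\mu_1^{-1}z\nabla\chi,\cD v)+k^{-1}(\mu_1^{-1}\cD z,v\nabla\chi).
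\end{align*}
Each term is $O(\rho\|z\|)$. For the first two this follows from \eqref{eq:super1}, and for the last from integrating by parts.

By the Hahn--Banach theorem, there is $\widetilde g\in L^2(\R^d)$ with $\|\widetilde g\|\lesssim\rho$ and $a^+(z,\chi v)=(z,\widetilde g)$ for $z\in W$. Let $y\in H^1(\R^d)$ solve $a^+(z,y)=(z,\widetilde g)$ for all $z\in H^1(\R^d)$. Since the coefficient of $a^+$ is Lipschitz, elliptic regularity gives
\[
\|y\|+\|\cD y\|+k^{-2}\|\nabla^2y\|\lesssim\rho .
\]
Now $a^+(z,y-\chi v)=0$ for all $z\in W$, and $y-\chi'(y-I_hy)-I_h(\chi v)\in W$. By coercivity, the $H^2$ interpolation estimate, and \eqref{eq:super2},
\[
\|\cD(y-\chi v)\|\lesssim\|\chi'(y-I_hy)\|_\cH+\|(I-I_h)(\chi v)\|_\cH\lesssim kh\rho .
\]
Insert $\chi v=y+(\chi v-y)$ into \eqref{eq:dual}. Integrating by parts bounds the first contribution by a multiple of $(\|R_\mu\|_\infty+k^{-1}\|\nabla R_\mu\|_\infty)\rho\|u\|$. The inverse inequality $\|\cD u\|\lesssim(kh)^{-1}\|u\|$ bounds the second by a multiple of $\|R_\mu\|_\infty\rho\|u\|$. Taking the supremum over $g$ completes the proof.
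\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $u,v\in\cH_h$, \eqref{eq:commute} with $w=\lambda$ gives
\[
a_1\big(Bu-I_h(\lambda u)-B_\mu u,v\big)
=a_1\big((I-I_h)(\lambda u),v\big)-k^{-1}\big(\mu_1^{-1}(\nabla\lambda\diamond u),\cD v\big)-(R_\epsilon u,v).
\]
Therefore, by \eqref{eq:infsup} and \eqref{eq:super1},
\[
\|Bu-I_h(\lambda u)-B_\mu u\|_\cH
\le\rho\Big(\big(\Cc C_I+\|\mu_1^{-1}\|_\infty\big)k^{-1}\|\nabla\lambda\|_\infty+\|R_\epsilon\|_\infty\Big)\|u\| .
\]
Let $\|\cdot\|_*$ denote either the $\cH$ norm or the $L^2$ norm, and also the induced operator norm on $\cH_h$. By \eqref{eq:product} and \eqref{eq:super1},
\[
\|I_h(\lambda u)-u\|_*\le\big(\|\lambda-1\|_\infty+(1+C_I)k^{-1}\|\nabla\lambda\|_\infty\big)\|u\|_* .
\]
Adding these two bounds and using $1\le\rho\,\Cc$, we find that
\[
\|B-I\|_*\le\theta-\rho\|R_\mu\|_\infty+\|B_\mu\|_* .
\]
In the $\cH$ norm, $\|B_\mu\|_*\le\rho\|R_\mu\|_\infty$, so the right-hand side is at most $\theta$. In the $L^2$ norm it equals $\theta$ in Part (ii), and it is at most $\theta'$ in Part (iii) by Lemma \ref{lem:Bmu}. Finally, if $\|B-I\|_*\le1/2$, then a Neumann series shows that $B$ is invertible with $\|I-B^{-1}\|_*\le2\|B-I\|_*$.
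\end{proof}

\subsection{The Liouville substitution}

Let Assumptions \ref{ass:pde}--\ref{ass:loc} hold. Let $\psi\in W^{2,\infty}(\Omega;\mathbb C)$ vanish on $\Gamma_b$, with $\supp\nabla\psi\subset\omega_0$ and $\|\nabla\psi\|_{W^{1,\infty}}\lesssim L\lesssim1$. Put $s:=\re^\psi$ and $w:=s^2$. By \eqref{eq:product}, for $U,V\in\cH$,
\begin{equation}\label{eq:liouville}
a^w\big(s^{-1}U,\overline s^{\,-1}V\big)=a_1(U,V)+X(U,V),
\end{equation}
where
\begin{align*}
X(U,V)&:=-X_1(U,V)+k^{-2}\big(\mu_1^{-1}(\nabla\psi\diamond U),\nabla\overline\psi\diamond V\big),\\
X_1(U,V)&:=k^{-1}\big(\mu_1^{-1}(\nabla\psi\diamond U),\cD V\big)+k^{-1}\big(\mu_1^{-1}\cD U,\nabla\overline\psi\diamond V\big).
\end{align*}
Clearly
\begin{equation}\label{eq:crude}
|X(U,V)|\lesssim Lk^{-1}\|U\|_\cH\|V\|_\cH ,
\end{equation}
but this is not small compared with $1/\rho$. We show that the two terms in $X_1$ almost cancel. For Maxwell, the cancellation requires the gradient parts of $U$ and $V$ to be small.

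\begin{lemma}[The gradient part of a discrete field]\label{lem:grad}
In the Maxwell case, every $U\in\cH_h$ has a decomposition $\chi U=Z+\nabla\varphi$ on $\R^3$ with $Z\in H^1(\R^3)^3$,
\[
\|Z\|+\|\dive Z\|\lesssim\|U\|,\qquad
\|\nabla\varphi\|\lesssim\|T_1U\|_\cH+(kh+k^{-1})\|U\|_\cH .
\]
The same holds with $T_1^*$ in place of $T_1$.
\end{lemma}

\begin{proof}
Let $\epsilon:=\chi'\epsilon_1+1-\chi'$, which is Lipschitz and uniformly positive on $\R^3$. Let $\nabla\varphi$ be the projection of $\chi U$ onto the gradients in $L^2(\R^3)^3$, orthogonal with respect to $(\epsilon\,\cdot,\cdot)$, and put $Z:=\chi U-\nabla\varphi$. Then $\|Z\|\lesssim\|U\|$ and $\dive(\epsilon Z)=0$, so $\|\dive Z\|\lesssim\|U\|$. Since $\curl Z=\curl(\chi U)$, we obtain $Z\in H^1(\R^3)^3$ with $\|\nabla Z\|\lesssim k\|U\|_\cH$. In particular $\nabla\varphi\in L^6$, so $\varphi$ is continuous.

Let $\omega_h$ be the union of the elements meeting $\omega$, and let $\varphi_h$ be the degree-$p$ Lagrange interpolant of $\varphi$ on $\omega_h$. On such an element $K$, write $U=\nabla q+U_+$ by \eqref{eq:split}, with $q\in\Pol_p$, and let $\chi_K$ be a value of $\chi$ on $K$. Then
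\[
\nabla(\varphi-\chi_Kq)=(\chi-\chi_K)U+\chi_KU_+-Z .
\]
By the inverse inequality and \eqref{eq:split},
\[
|\varphi-\chi_Kq|_{H^2(K)}\lesssim\|U\|_K+\|\curl U\|_K+\|\nabla Z\|_K .
\]
Since the interpolant reproduces $q$, it follows that
\begin{equation}\label{eq:phih}
\|\varphi-\varphi_h\|_{H^1(\omega_h)}\lesssim kh\|U\|_\cH .
\end{equation}

Put $z:=\chi\nabla\varphi_h$. By the orthogonality defining $\nabla\varphi$, and because $\chi'=1$ near $\supp\chi$,
\[
(\epsilon\nabla\varphi,\nabla\varphi)=(\epsilon\chi U,\nabla\varphi)
=\big(\epsilon\nabla\varphi,\nabla(\chi'(\varphi-\varphi_h))\big)+(\epsilon_1U,z).
\]
The first term on the right is $O(kh\|U\|_\cH\|\nabla\varphi\|)$ by \eqref{eq:phih}. The second is
\[
(\epsilon_1U,z)=(\mu_1^{-1}\cD U,\cD z)-a_1(U,z-I_hz)-(T_1U,I_hz)_\cH .
\]
Here $\nabla\varphi_h$ is a curl-free N\'ed\'elec function on $\omega_h$. So, by \eqref{eq:product} and \eqref{eq:super1},
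\[
\|\cD z\|+\|z-I_hz\|_\cH\lesssim k^{-1}\|\nabla\varphi_h\|_{\omega_h}.
\]
Using \eqref{eq:phih} once more, we arrive at
\[
\|\nabla\varphi\|^2\lesssim kh\|U\|_\cH\|\nabla\varphi\|
+\big(\|T_1U\|_\cH+k^{-1}\|U\|_\cH\big)\big(\|\nabla\varphi\|+kh\|U\|_\cH\big).
\]
Young's inequality gives the result. The version with $T_1^*$ follows by applying this argument to the adjoint form.
\end{proof}

\begin{lemma}[Cancellation of the first-order terms]\label{lem:X}
For both equations and all $U,V\in\cH_h$,
\[
|X(U,V)|\lesssim L\Big((h+k^{-2})\|U\|_\cH\|V\|_\cH+k^{-1}\|T_1U\|_\cH\|V\|_\cH+k^{-1}\|U\|_\cH\|T_1^*V\|_\cH\Big).
\]
\end{lemma}

\begin{proof}
Only $X_1$ needs an argument. The field $\beta:=\mu_1^{-1}\nabla\psi$ is supported in $\omega_0$, and $\|\beta\|_{W^{1,\infty}}\lesssim L$. For Helmholtz, the symmetry of $\mu_1^{-1}$ gives
\[
X_1(U,V)=k^{-2}\int\beta\cdot\nabla(U\overline V)=-k^{-2}\int(\dive\beta)\,U\overline V,
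\]
which is $O(Lk^{-2}\|U\|\|V\|)$.

For Maxwell,
\[
X_1(U,V)=k^{-2}\int\beta\cdot\big(U\times\curl\overline V+\overline V\times\curl U\big).
\]
By Lemma \ref{lem:grad}, $U=Z+\nabla\varphi$ and $V=Z'+\nabla\varphi'$ near $\omega_0$. Since gradients are curl free,
\[
|X_1(U,V)-X_1(Z,Z')|\lesssim Lk^{-1}\big(\|\nabla\varphi\|\,\|V\|_\cH+\|U\|_\cH\|\nabla\varphi'\|\big).
\]
This is of the required size by Lemma \ref{lem:grad}, used with $T_1$ for $U$ and with $T_1^*$ for $V$.

Finally, put $W:=\overline{Z'}$. We have
\[
Z\times\curl W+W\times\curl Z=\nabla(Z\cdot W)-(Z\cdot\nabla)W-(W\cdot\nabla)Z,
\]
and so integration by parts gives
\begin{align*}
k^2X_1(Z,Z')=\int\Big(&-(\dive\beta)Z\cdot W+(\dive Z)\,\beta\cdot W+(\dive W)\,\beta\cdot Z\\
&+\sum_{i,j}(\partial_i\beta_j+\partial_j\beta_i)Z_iW_j\Big).
\end{align*}
By the first bound in Lemma \ref{lem:grad}, the right-hand side is $O(L\|U\|\|V\|)$.
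\end{proof}

\subsection{Proof of Theorem \ref{thm:large}}

\paragraph{Step 1: choice of a contour.}
Let $\gamma_0$ be the right-hand side of \eqref{eq:rate}. Let $q_n$ and $\widetilde q_n$ be the Chebyshev polynomials of degree $n$ for $[\lambda_-,\lambda_+]$ and $[\lambda_+^{-1},\lambda_-^{-1}]$, normalised to equal one at zero. Each is bounded by $2(r\gamma_0)^n$ inside the corresponding Bernstein ellipse with parameter $r>1$. Taking $r=\gamma/\gamma_0$, we obtain $\tau\in(0,\lambda_-)$ such that
\begin{equation}\label{eq:cheb}
|q_n(z)|,\ |\widetilde q_n(1/z)|\le2\gamma^n\quad\text{on the closure of }\ \mathcal U:=\{z:\operatorname{dist}(z,[\lambda_-,\lambda_+])<\tau\}.
\end{equation}

Fix $z\notin\mathcal U$; all the constants below are uniform in $z$. Put
\[
\zeta:=\frac1{1-z},\qquad w:=\frac{\lambda-z}{1-z}=1+\zeta(\lambda-1),\qquad T^z:=\zeta(T_2-zT_1).
\]
The operator $T^z$ corresponds to the form $a^w+\zeta a_R$. We have $|\zeta|\le\tau^{-1}$ and $|w^{\pm1}|\le1+(\lambda_+-\lambda_-)/\tau$.

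The values of $w$ lie on a line segment that contains $1$ but not $0$, so they avoid $(-\infty,0]$. Thus $\psi:=\frac12\log w$ is defined by the principal branch, and it satisfies the hypotheses of the previous subsection. With $s=\re^\psi$, we have $|s^{\pm1}|\lesssim1$ and $\|\nabla s^{\pm1}\|_{W^{1,\infty}}\lesssim L$.

\paragraph{Step 2: $\|(T^z)^{-1}\|\lesssim\rho$.}
Let $u\in\cH_h$ and $U:=I_h(su)$. For $V\in\cH_h$, let $v:=I_h(\overline s^{\,-1}V)$. By \eqref{eq:super2},
\begin{equation}\label{eq:uU}
\|u-s^{-1}U\|_\cH\lesssim hL\|u\|_\cH,\qquad\|v-\overline s^{\,-1}V\|_\cH\lesssim hL\|V\|_\cH .
\end{equation}
Since $a^w(u,v)=(T^zu,v)_\cH-\zeta a_R(u,v)$, \eqref{eq:liouville} and \eqref{eq:uU} imply that
\begin{equation}\label{eq:UV}
|a_1(U,V)+X(U,V)|\lesssim E\|V\|_\cH,\qquad E:=\|T^zu\|_\cH+(\delta+hL)\|u\|_\cH .
\end{equation}

We use \eqref{eq:UV} twice. First, together with \eqref{eq:crude}, it gives
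\[
\|T_1U\|_\cH\lesssim E+Lk^{-1}\|U\|_\cH .
\]
Second, take $V=(T_1^*)^{-1}U$, so that
\[
a_1(U,V)=\|U\|_\cH^2,\qquad\|V\|_\cH\le\rho\|U\|_\cH,\qquad\|T_1^*V\|_\cH=\|U\|_\cH .
\]
By Lemma \ref{lem:X}, the bound on $T_1U$, and $L\le L_0$,
\begin{align*}
\|U\|_\cH&\lesssim\rho E+\rho L(h+k^{-2})\|U\|_\cH+\rho Lk^{-1}\|T_1U\|_\cH+Lk^{-1}\|U\|_\cH\\
&\lesssim\rho E+\big(\rho L(h+k^{-2})+k^{-1}\big)\|U\|_\cH .
\end{align*}
By \eqref{eq:uU}, $\|U\|_\cH\lesssim\|u\|_\cH$ and $\|u\|_\cH\lesssim\|U\|_\cH+hL\|u\|_\cH$. Since $\rho\gtrsim1$, the condition \eqref{eq:small} now yields
\[
\|u\|_\cH\lesssim\rho\|T^zu\|_\cH+(c+k_0^{-1})\|u\|_\cH .
\]
For $c$ small and $k_0$ large, the last term can be absorbed. As $\cH_h$ is finite dimensional, $T^z$ is invertible and the claim follows. In particular $T_2=T^0$ is invertible, and the spectrum of $B$ lies in $\mathcal U$.

\paragraph{Step 3: the resolvent of $B$.}
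We have $(B-z)^{-1}=\zeta(T^z)^{-1}T_1$. Given $u\in\cH_h$, let $y:=I_h(w^{-1}u)$. Applying \eqref{eq:commute} to $w^{-1}u$, we find that, for $v\in\cH_h$,
\[
(T^zy-T_1u,v)_\cH=a^w(y-w^{-1}u,v)-k^{-1}\big(\mu_1^{-1}(\nabla w\diamond w^{-1}u),\cD v\big)+\zeta a_R(y,v).
\]
By \eqref{eq:super1}, $\|y-w^{-1}u\|_\cH\lesssim Lk^{-1}\|u\|$, and hence $\|y\|\lesssim\|u\|$ and $\|y\|_\cH\lesssim\|u\|_\cH$. Step 2 then gives
\[
\|y-(T^z)^{-1}T_1u\|_\cH\lesssim\rho\big(Lk^{-1}+\|R_\epsilon\|_\infty\big)\|u\|+\rho\|R_\mu\|_\infty\|u\|_\cH .
\]
Since $\rho\delta\le c$, it follows that
\begin{equation}\label{eq:resolvent}
\|(B-z)^{-1}\|_*\lesssim1+\rho L/k\qquad\text{for all }z\notin\mathcal U .
\end{equation}
Here $\|\cdot\|_*$ is the $\cH$ operator norm and, if $R_\mu=0$, may also be the $L^2$ operator norm.

\paragraph{Step 4: conclusion.}
For $f$ holomorphic near $\overline{\mathcal U}$, Cauchy's formula on $\partial\mathcal U$ and \eqref{eq:resolvent} give
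\[
\|f(B)\|_*\lesssim(1+\rho L/k)\max_{\partial\mathcal U}|f| .
\]
Taking $f(z)$ to be $z$, $1/z$, $q_n(z)$, and $\widetilde q_n(1/z)$, and using \eqref{eq:cheb}, proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:iff}}

For Part (i), let $\lambda=\mu_1/\mu_2$ on $\omega$ and $\lambda=1$ elsewhere. Then $\delta=0$ and $\rho(h+k^{-2})\to0$, so Theorem \ref{thm:large} applies.

For Part (ii), choose $x_0\in\omega$ at which $\epsilon_1\mu_1\ne\epsilon_2\mu_2$, and put $\nu:=(\epsilon_1\mu_1)^{1/2}(x_0)$. Take $g\in C_c^\infty(\R^d)$ with $\|g\|=1$, and let
\[
y(x):=k^{d/4}g\big(k^{1/2}(x-x_0)\big)\re^{\ri k\nu x_1},
\]
multiplied by the unit vector $\mathbf e_3$ in the Maxwell case. The coefficients are within $O(k^{-1/2})$ of their values at $x_0$ on $\supp y$. The first operator, with its coefficients frozen at $x_0$, maps $y$ to a function of $L^2$ norm $O(k^{-1/2})$. Hence $|a_1(v,y)|\lesssim k^{-1/2}\|v\|_\cH$ for all $v\in\cH$. On the other hand,
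\[
a_2(y,y)\to\nu^2\mu_2^{-1}(x_0)-\epsilon_2(x_0)\ne0 .
\]
Let $u:=I_hy$. By \eqref{eq:interp}, $\|u-y\|_\cH\to0$. Therefore $\|u\|_\cH\lesssim1$, $\|T_1^*u\|_\cH\to0$, and $|a_2(u,u)|\gtrsim1$ for large $k$. Since $a_2(u,u)=(Bu,T_1^*u)_\cH$, the norm of $B$ tends to infinity. Exchanging the two media gives the same for $B^{-1}$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

For a fixed smooth function $g$ supported in a ball inside $\omega_0$, let $Y[g]:=g\,\re^{\ri kx_1}$. Integration by parts and \eqref{eq:interp} give
\begin{equation}\label{eq:Y}
a_1(Y[g],v)=-2\ri k^{-1}(Y[\partial_1g],v)+O(k^{-2})\|v\|,\qquad
\|Y[g]-I_hY[g]\|_\cH=o(k^{-1}).
\end{equation}

\paragraph{Proof of Part (i).}
Take $g\ne0$ real, $u:=I_hY[g]$, and $v:=I_h\overline{Y[g]}$. As in \eqref{eq:Y}, $\|T_1^*v\|_\cH\lesssim k^{-1}$. Furthermore,
\[
(a_2-a_1)(u,v)=-2\sigma\int g^2\cos(2kx_1)\re^{2\ri kx_1}+o(\sigma)=-\sigma\|g\|^2+o(\sigma).
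\]
The left-hand side equals $((B-I)u,T_1^*v)_\cH$, and $\|u\|_\cH\lesssim1$. So the norm of $B-I$ is at least a constant times $k\sigma$.

\paragraph{Proof of Part (ii), Step 1: the Krylov vectors.}
For $F\in\cH^*$, let $GF\in\cH_h$ solve $a_1(GF,v)=F(v)$ for all $v\in\cH_h$. Then $\|GF\|_\cH\le C_0k\|F\|_{\cH^*}$. Put $Mu:=G\big((a_2-a_1)(u,\cdot)\big)$ for $u\in\cH$. Then $B=I+M$ on $\cH_h$, and $\|M\|_{\cH\to\cH}\le2C_0\sigma\le1/3$.

In this step, remainders are measured in $\cH$ or $\cH^*$. Since $G(a_1(u,\cdot))=u$ for $u\in\cH_h$, \eqref{eq:Y} implies that
\begin{equation}\label{eq:galerkinY}
G\big(a_1(Y[g],\cdot)\big)=Y[g]+o(1).
\end{equation}
For $m\in\{-1,0,1,2\}$, let
\[
F_m[g](v):=k^{-1}\big(g\,\re^{\ri(k+m\Lambda)x_1}\mathbf e_1,\cD v\big).
\]
We claim that
\begin{equation}\label{eq:GF}
GF_0[\partial_1g]=\tfrac12Y[g]+o(1),\qquad GF_m[g]=o(1)\quad\text{for }m\ne0 .
\end{equation}
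Integration by parts and \eqref{eq:Y} give $F_0[\partial_1g]=\frac12a_1(Y[g],\cdot)+O(k^{-2})$, so the first claim follows from \eqref{eq:galerkinY}. For $m\neq0$, let
\[
\Theta_m[g]:=\frac{k}{\ri(k+m\Lambda)}\,g\,\re^{\ri(k+m\Lambda)x_1}.
\]
In $L^2$, we have $\Theta_m[g]=O(k/\Lambda)$ and $\cD\Theta_m[g]=g\,\re^{\ri(k+m\Lambda)x_1}\mathbf e_1+O(\Lambda^{-1})$. Also $\|(I-I_h)\Theta_m[g]\|_\cH\lesssim(\Lambda h)^p\to0$ by \eqref{eq:interp}. Therefore
\[
F_m[g]=k^{-1}a_1(I_h\Theta_m[g],\cdot)+o(k^{-1}),
\]
and so $GF_m[g]=k^{-1}I_h\Theta_m[g]+o(1)=o(1)$.

Now fix $g\ne0$, put $g_j:=\partial_1^{\,n-j}g$ for $0\le j\le n$, and let $r^0:=I_h\Theta_1[g_0]$. Choose $\mathbf f:=\mA_1\mathbf r^0$, so that $r^0$ is the initial residual. Since $\chi=1$ on $\supp g$,
\begin{align*}
(a_2-a_1)(r^0,\cdot)&=\sigma\big(F_1[g_0]+\tfrac12F_2[g_0]+\tfrac12F_0[g_0]\big)+o(k^{-1}),\\
(a_2-a_1)(Y[g_j],\cdot)&=\ri\sigma\big(F_0[g_j]+\tfrac12F_1[g_j]+\tfrac12F_{-1}[g_j]\big)+o(k^{-1}).
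\end{align*}
Using $g_j=\partial_1g_{j+1}$, \eqref{eq:GF}, and the boundedness of $M$, we obtain by induction that
\begin{equation}\label{eq:chain}
M^jr^0=\frac\sigma4\Big(\frac{\ri\sigma}2\Big)^{j-1}Y[g_j]+o(1),\qquad1\le j\le n .
\end{equation}
By \eqref{eq:interp}, $\|r^0-\Theta_1[g_0]\|=o(k/\Lambda)$, and thus $\|r^0\|\sim k/\Lambda\to0$.

\paragraph{Step 2: the GMRES iterate is small.}
The functions $g_1,\dots,g_n$ are linearly independent, as their Fourier transforms show. So \eqref{eq:chain} implies that, for large $k$ and with constants now depending on $n$ and $\sigma$,
\begin{equation}\label{eq:indep}
\sum_{j=1}^n|c_j|\lesssim\Big\|\sum_{j=1}^nc_jM^jr^0\Big\|\qquad\text{for all }c_1,\dots,c_n\in\mathbb C .
\end{equation}
Write the iterate as $x^n=\sum_{j=0}^{n-1}\alpha_jM^jr^0$ and set $\alpha_n:=0$. Its residual is
\[
r^n=(1-\alpha_0)r^0-\sum_{j=1}^n(\alpha_j+\alpha_{j-1})M^jr^0 .
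\]
GMRES does not increase the Euclidean norm of the residual, so $\|r^n\|\le C_0\|r^0\|$. By \eqref{eq:indep},
\[
\max_j|\alpha_j|\le\sum_{j=1}^n|\alpha_j+\alpha_{j-1}|\lesssim(1+|\alpha_0|)\|r^0\| .
\]
Since $\|r^0\|\to0$, we conclude that $\max_j|\alpha_j|\lesssim\|r^0\|$. In particular $\|x^n\|\to0$.

By \eqref{eq:chain} and the Riemann--Lebesgue lemma, $(M^jr^0,r^0)=o(\|r^0\|)$ for $1\le j\le n$. Hence $(r^n,r^0)=(1+o(1))\|r^0\|^2$, and so $\|r^n\|\ge(1-o(1))\|r^0\|$. This proves the statement about residuals.

\paragraph{Step 3: the solution is not small.}
The solution is $x=r^0-(I+M)^{-1}Mr^0$, and $\|(I+M)^{-1}-I\|_{\cH\to\cH}\le1/2$. With $y:=Y[g_1]$, \eqref{eq:chain} therefore gives
\[
|(x-r^0,y)_\cH|\ge\frac\sigma8\|y\|_\cH^2-o(1)\gtrsim1 .
\]
On the other hand,
\[
|(x-r^0,y)_\cH|=\big|\big(x-r^0,(1-k^{-2}\Delta)y\big)\big|\lesssim\|x-r^0\| .
\]
Thus $\|x\|\gtrsim1$ for large $k$. Combined with Step 2, this shows that $\|\mathbf x^n\|_2/\|\mathbf x\|_2\le C_0\|x^n\|/\|x\|\to0$, and so the relative error tends to one. \qed

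\end{document}
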